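\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{\scshape A Short Proof of the Limit of the Largest Eigenvalue of the Conjugate Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest eigenvalue of $M=\frac1mYY^\top$, where $Y=f(WX/\sqrt{n_0})$, the matrices $W$ and $X$ have i.i.d.\ entries, and $f$ acts on each entry. Benigni and P\'ech\'e showed that it has the same limit as the largest eigenvalue of a linear Gaussian model with a rank two perturbation. We give a short, self-contained proof. It applies twice a formula for the norm of a sample covariance matrix, which we derive from rank one updates at real spectral parameters. No graph counting, polynomial approximation or local law is involved. The argument needs weaker hypotheses than the original one, and gives the limit and the threshold for an outlier in all cases.
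\end{abstract}

\section{Introduction}

The subject of this article is the top of the spectrum of a random neural network with one layer. Given a data matrix $X$ of size $n_0\times m$, a weight matrix $W$ of size $n_1\times n_0$ and an activation function $f$, the network outputs $Y=f(WX/\sqrt{n_0})$. The matrix $M=\frac1mYY^\top$ is its conjugate kernel. Its spectrum governs ridge regression on the output, and its largest eigenvalue limits the step size of gradient descent for that problem.

The limit of the empirical eigenvalue distribution (e.e.d.) of $M$ was determined in \cite{PW17,BP21}, and was recognized in \cite{Pe19} as that of a linear model. In \cite{LLC18,FW20} the bulk is studied by freezing one of $W$ and $X$, which turns $M$ into a sample covariance matrix. For the related inner product kernel matrices, an approximation in operator norm goes back to \cite{EK10}, and the spectral edge is treated in \cite{FM19}.

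The largest eigenvalue of $M$ was analyzed by Benigni and P\'ech\'e \cite{BP22}. They found that it can leave the bulk, at a position that depends on the fourth moments of the entries, and they identified its limit with that of an information-plus-noise matrix. Their proof replaces $f$ by a polynomial of growing degree and classifies the decorated graphs that contribute to $\E\Tr M^q$ for $q\gg\log n_1$. Since then, a resolvent theory has been built for sample covariance matrices whose columns have concentrated quadratic forms. Outliers are treated in \cite{WWF24}, and local laws are proved in \cite{FMPW26,MM26} by fluctuation averaging and by dynamical methods. For Gaussian $W$ and $X$, the outliers of the conjugate kernel and their eigenvectors are described in \cite{CWKM26}. These works give much more than the limit of one eigenvalue, and their proofs are accordingly long.

We show that the theorem of \cite{BP22} requires neither the combinatorics nor this theory. We keep the idea of freezing $W$ and the concentration condition on quadratic forms. The one spectral statement we need is Proposition \ref{prop:cov}. Its content is close to results of \cite{WWF24,FMPW26}; our contribution is a proof in about two pages. The upper bound uses the barrier method of \cite{BSS12,SV13}, with the regularity shifts that Chafa\"i and Tikhomirov \cite{CT18} introduced for isotropic columns. The lower bound follows by analytic continuation from the negative half-line. Apart from textbook facts, only two standard moment inequalities are quoted.

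Section \ref{sec:model} contains the results and an outline of the argument. Section \ref{sec:prelim} gives a criterion for concentration. Section \ref{sec:cov} treats general sample covariance matrices, and Section \ref{sec:column} describes one column of $Y$. The two are combined in Section \ref{sec:main}.

\section{Model and results}\label{sec:model}

Let $W\in\R^{n_1\times n_0}$ and $X\in\R^{n_0\times m}$ be independent, each with i.i.d.\ entries whose law does not depend on the dimensions. We assume that the entries have finite moments of all orders, positive variances $\sigma_w^2$ and $\sigma_x^2$, and
\[
\E W_{11}=\E X_{11}=\E W_{11}^3=\E X_{11}^3=0 .
\]
Put
\[
\kappa_w=\frac{\E W_{11}^4}{\sigma_w^4}-1,\qquad
\kappa_x=\frac{\E X_{11}^4}{\sigma_x^4}-1,\qquad
\kappa=\max(\kappa_w,\kappa_x).
\]
As $n_0\to\infty$, we let $n_0/m\to\phi$ and $n_0/n_1\to\psi$ with $\phi,\psi\in(0,\infty)$, and we write $\gamma=\phi/\psi$.

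Let $\cN$ be a standard Gaussian variable. The activation function is nonzero and satisfies, for some $C>0$,
\begin{equation}\label{eq:f}
f\in C^9(\R),\qquad |f^{(9)}(x)|\le C(1+|x|)^C,\qquad \E f(\sigma_w\sigma_x\cN)=0 .
\end{equation}
Its three parameters are
\[
\theta_1=\E f(\sigma_w\sigma_x\cN)^2,\quad
\theta_2=\big(\sigma_w\sigma_x\,\E f'(\sigma_w\sigma_x\cN)\big)^2,\quad
\theta_3=\big(\tfrac12\sigma_w^2\sigma_x^2\,\E f''(\sigma_w\sigma_x\cN)\big)^2 .
\]
Gaussian integration by parts and the Cauchy--Schwarz inequality give $\theta_2\le\theta_1$.

\begin{remark}
In \cite{BP22} the entries have tails bounded by $e^{-\vartheta t^\alpha}$ with $\alpha>1$, and $\sup_{[-A,A]}|f^{(n)}|\le C_fA^{c_fn}$ for all $n$ and all $A\ge A_0$. These conditions imply our moment and smoothness assumptions. The other assumptions are the same.
\end{remark}

Let $\lambda_1$ be the largest eigenvalue of
\[
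M=\frac1mYY^\top,\qquad Y_{ij}=f\Big(\frac{(WX)_{ij}}{\sqrt{n_0}}\Big).
\]
The e.e.d.\ of $M$ converges to a deterministic measure $\mu$ \cite{BP21}; our proof recovers this fact. Write $\mathbf u_+=\max\supp\mu$. All limits below are expressed through the function
\begin{equation}\label{eq:Lambda}
\Lambda(s)=\frac s\psi\big(1+\psi h(s)\big)\big(1+\phi h(s)\big),\qquad
h(s)=\frac{\theta_1-\theta_2}{s}+\frac{\theta_2}{s-\theta_2},\qquad s>\theta_2 .
\end{equation}
Both $h(s)$ and $sh(s)=\theta_1+\theta_2^2/(s-\theta_2)$ are positive, nonincreasing and convex, and $h$ is strictly convex. Expanding the product shows that $\Lambda$ is strictly convex. It tends to infinity at both ends of $(\theta_2,\infty)$, so it has a unique minimizer $s_*$.

The first result covers a class of functions that never produce an outlier above the bulk.

\begin{theorem}\label{thm:edge}
If $\theta_3=0$, then $\lambda_1\to\mathbf u_+$ in probability.
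\end{theorem}

For the general case, let $\tilde Z\in\R^{n_1\times m}$, $\tilde W\in\R^{n_1\times n_0}$ and $\tilde X\in\R^{n_0\times m}$ be independent with i.i.d.\ standard Gaussian entries. Set
\[
Y_0=\sqrt{\theta_1-\theta_2}\,\tilde Z+\sqrt{\frac{\theta_2}{n_0}}\,\tilde W\tilde X,\qquad
J_2=\sqrt{\frac{4\theta_3}{n_0}}\begin{pmatrix}\sqrt{\kappa_w}\,J&0\\0&\sqrt{\kappa_x}\,J\end{pmatrix}.
\]
Here $J$ denotes a matrix of ones, and the blocks have size $n_1/2\times m/2$ up to rounding. The main theorem is the following.

\begin{theorem}\label{thm:main}
The largest eigenvalues of $M$ and of $M_{\mathrm{Lin}}=\frac1m(Y_0+J_2)(Y_0+J_2)^\top$ converge in probability to the same limit, namely
\[
\Lambda\big(\max(s_*,\theta_3\kappa)\big).
\]
Moreover $\mathbf u_+=\Lambda(s_*)$. Thus $\lambda_1$ separates from the bulk if and only if $\theta_3\kappa>s_*$.
\end{theorem}

When $\theta_2=0$, the formula takes a familiar form.

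\begin{theorem}\label{thm:MP}
Let $\theta_2=0$ and $\alpha=\theta_3\kappa/\psi$. Then $\lambda_1$ and $\frac1m\big\|\sqrt{\theta_1}\tilde Z+\sqrt{\theta_3\kappa/n_0}\,J\big\|^2$, with $J$ now of size $n_1\times m$, both converge in probability to
\[
\frac{(\theta_1+\alpha)(\gamma\theta_1+\alpha)}{\alpha}\quad\text{if }\alpha>\sqrt\gamma\,\theta_1,
\qquad\qquad \theta_1(1+\sqrt\gamma)^2\quad\text{otherwise}.
\]
\end{theorem}

\begin{remark}
These are Theorems 2.3, 2.4 and 2.5 of \cite{BP22}, with the value of the limit added to the second. The formula printed in their Theorem 2.5 is the one above in the normalization $\theta_1=1$.
\end{remark}

The proof has three parts.

\medskip\noindent\emph{A formula for the norm.} Consider a matrix with i.i.d.\ columns whose quadratic forms concentrate. The limit of its norm depends only on the aspect ratio and on the bulk and norm of the second moment matrix of a column. The columns need not be centered, and one formula covers both sides of the phase transition.

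\medskip\noindent\emph{The columns of $Y$.} Given $W$, the columns of $Y$ are of this kind. Their second moment matrix is $(\theta_1-\theta_2)I+VV^\top/n_0+o(1)$, where $V$ is $\sqrt{\theta_2}\,W$ with two columns appended.

\medskip\noindent\emph{The rows of $V$.} These are again i.i.d.\ and concentrated, with second moment matrix $\diag(\theta_2I_{n_0},\theta_3\kappa_w,\theta_3\kappa_x)$. So the same formula gives $\|V\|$. The linear model has this two-level structure too.

\section{Preliminary steps}\label{sec:prelim}

\subsection{Moment bounds}

We write $d=n_0$. By rescaling $f$, we assume $\sigma_w=\sigma_x=1$. All objects are sequences indexed by $d$ on one probability space, and all dimensions are of order $d$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Scalars are identified with multiples of the identity.

For random $\xi$ and deterministic $b$, we write $\xi\prec b$ or $\xi=O_\prec(b)$ if
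\[
\|\xi\|_{L^p}\le C_{p,\varepsilon}\,d^\varepsilon b\qquad\text{for all }p\ge1,\ \varepsilon>0,
\]
uniformly in any indices, test vectors or test matrices. This relation is stable under sums, products, conditional expectations and maxima of polynomially many terms. If $\xi\prec d^{-\delta}$ with $\delta>0$, then $\mathbb P(|\xi|>d^{-\delta/2})$ decays faster than any power of $d$. In particular $\xi\to0$ almost surely.

We use two inequalities, valid for $p\ge2$. For martingale differences $\xi_k$, Burkholder's inequality \cite{Bu73} gives
\begin{equation}\label{eq:B}
\Big\|\sum_k\xi_k\Big\|_{L^p}^2\le C_p\sum_k\|\xi_k\|_{L^p}^2 .
\end{equation}
Next let $Z$ be a function of independent variables, and let $Z^{(\ell)}$ be its value when the $\ell$-th variable is replaced by an independent copy. The $L^p$ Efron--Stein inequality \cite[Theorem 2]{BBLM05} gives
\begin{equation}\label{eq:ES}
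\|Z-\E Z\|_{L^p}\le C_p\Big\|\Big(\sum_\ell(Z-Z^{(\ell)})^2\Big)^{1/2}\Big\|_{L^p}.
\end{equation}

\subsection{Concentrated vectors}

\begin{definition}
A random vector $y$, not necessarily centered, is \emph{concentrated} if $y^\top Ay-\E\,y^\top Ay\prec\|A\|_F$ uniformly over deterministic symmetric matrices $A$.
\end{definition}

The property is preserved by deterministic linear maps of bounded norm.

\begin{lemma}\label{lem:conc}
Let the vector $y$ be a function of independent variables, and let $\nabla y$ be the matrix with columns $\Delta_\ell=y-y^{(\ell)}$. If $\|\nabla y\|\prec1$ and $\|\E yy^\top\|=O(1)$, then $y$ is concentrated.
\end{lemma}

\begin{proof}
Since $|\E y|=O(1)$, inequality \eqref{eq:ES} gives $u^\top y\prec|u|$ for deterministic $u$. Summing squares over the rows of $A$ gives $|Ay|\prec\|A\|_F$. For $Z=y^\top Ay$ we have $Z-Z^{(\ell)}=2\Delta_\ell^\top Ay-\Delta_\ell^\top A\Delta_\ell$. Hence
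\[
\Big(\sum_\ell(Z-Z^{(\ell)})^2\Big)^{1/2}\le2\|\nabla y\|\,|Ay|+\|(\nabla y)^\top A\,\nabla y\|_F\prec\|A\|_F ,
\]
and we apply \eqref{eq:ES} once more.
\end{proof}

For example, a row of $W$ and a standard Gaussian vector are concentrated, because $\nabla y$ is then diagonal with entries $O_\prec(1)$.

\section{The largest eigenvalue when the columns are concentrated}\label{sec:cov}

Let $y_1,\dots,y_N$ be independent copies of a concentrated vector $y\in\R^n$, where $n/N\to\omega\in(0,\infty)$. Set
\[
S=\frac1N\sum_{j=1}^Ny_jy_j^\top,\qquad\Sigma=\E yy^\top .
\]

\begin{proposition}\label{prop:cov}
Suppose that the e.e.d.\ of $\Sigma$ converges to $\nu$ and that $\|\Sigma\|\to\sigma<\infty$. Let
\[
\Psi(t)=t+\omega\int\frac{tx}{t-x}\,\dd\nu(x).
\]
The following statements hold almost surely.
\begin{enumerate}
\item[(i)] $\|S\|\to\inf_{t>\sigma}\Psi(t)$.
\item[(ii)] The e.e.d.\ of $S$ converges to the compactly supported probability measure $\pi$ determined by the Marchenko--Pastur equation
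\begin{equation}\label{eq:MP}
\frac1z\Big(1+\omega\int\frac{x}{z-x}\,\dd\pi(x)\Big)=\frac1t\qquad\text{for }z=\Psi(t)\text{ and }|t|\text{ large}.
\end{equation}
\item[(iii)] If $\sigma=\max\supp\nu>0$, then the limit in (i) equals $\max\supp\pi$.
\end{enumerate}
\end{proposition}

\subsection{The upper bound}

We subtract the rank one terms one at a time from a positive matrix. At each step we add a small scalar, chosen so that the trace of the inverse does not increase.

\begin{lemma}\label{lem:barrier}
Let $x_1,\dots,x_N$ be independent copies of a concentrated vector $x$ with $\E xx^\top\le I$. Fix $g\in(0,1)$ and $c>1/(1-g)$. Let $D$ be deterministic and positive definite, with $\Tr D^{-1}\le gN$. Then almost surely, for large $d$,
\[
\frac1N\sum_{k=1}^Nx_kx_k^\top\le D+c .
\]
\end{lemma}

\begin{proof}
Fix $c'$ with $1/(1-g)<c'<c$. Put $\eta=N^{-3/4}$ and $D_0=D$. Suppose that $D_{k-1}>0$ has been built from $x_1,\dots,x_{k-1}$ and that $\Tr D_{k-1}^{-1}\le gN$. Let $r_k=\eta$ if $\lambda_{\min}(D_{k-1})<\eta$, and $r_k=0$ otherwise. Define
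\[
G_k=(D_{k-1}+r_k)^{-1},\qquad
s_k=\frac{c'}N\,\frac{x_k^\top G_k^2x_k}{\Tr G_k^2},\qquad
D_k=D_{k-1}+r_k+s_k-\frac1Nx_kx_k^\top .
\]
Then $\|G_k\|\le1/\eta$. Since $\frac1\lambda-\frac1{\lambda+\eta}\ge\frac1{2\eta}$ for $0<\lambda<\eta$, we also have
\begin{equation}\label{eq:drop}
\Tr G_k\le\Tr D_{k-1}^{-1}-\frac{r_k}{2\eta^2}.
\end{equation}
Say that step $k$ succeeds if
\begin{equation}\label{eq:success}
1+s_k/\eta\le c'\big(1-x_k^\top G_kx_k/N\big).
\end{equation}
At the first failure we stop, and set all later $r_j$ and $s_j$ to zero.

Suppose that step $k$ succeeds. The matrix $H=(G_k^{-1}+s_k)^{-1}$ commutes with $G_k$ and satisfies $G_k/(1+s_k/\eta)\le H\le G_k$. In particular $x_k^\top Hx_k<N$, so $D_k>0$. The Sherman--Morrison formula and the identity $G_k-H=s_kG_kH$ give
\[
\Tr D_k^{-1}=\Tr H+\frac{x_k^\top H^2x_k}{N-x_k^\top Hx_k}
\le\Tr G_k-\frac{s_k\Tr G_k^2}{1+s_k/\eta}+\frac{x_k^\top G_k^2x_k}{N-x_k^\top G_kx_k}\le\Tr G_k ,
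\]
where the last inequality follows from \eqref{eq:success}. So the construction can continue.

The vector $x_k$ is independent of $G_k$. Moreover $\|G_k\|_F^2\le\|G_k\|\Tr G_k\le N^{7/4}$ and $\|G_k^2\|_F\le\Tr G_k^2$. Concentration therefore gives, conditionally on the past,
\[
x_k^\top G_kx_k/N\le g+O_\prec(N^{-1/8}),\qquad s_k\prec N^{-1},\qquad s_k/\eta\prec N^{-1/4}.
\]
As $c'(1-g)>1$, a union bound shows that almost surely, for large $d$, every step succeeds.

Summing \eqref{eq:drop} now gives $\sum_kr_k\le2\eta^2N=2N^{-1/2}$. The conditional mean of $s_k$ is at most $c'/N$, so $\sum_ks_k\le c'+O_\prec(N^{-1/2})$ by \eqref{eq:B}. The total shift is thus eventually less than $c$, and $D_N>0$ yields the claim.
\end{proof}

To apply the lemma, fix $t>\sigma$ and $c>\Psi(t)/t$. For $0<\varepsilon<t-\sigma$, put
\[
\Sigma_\varepsilon=\Sigma+\varepsilon,\qquad x_k=\Sigma_\varepsilon^{-1/2}y_k,\qquad D=c\,(t\Sigma_\varepsilon^{-1}-I).
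\]
Then $D>0$ for large $d$, and if $\varepsilon$ is small enough,
\[
\frac1N\Tr D^{-1}\longrightarrow\frac\omega c\int\frac{x+\varepsilon}{t-x-\varepsilon}\,\dd\nu(x)<1-\frac1c .
\]
Take $g$ strictly between these last two numbers. The lemma gives $\Sigma_\varepsilon^{-1/2}S\Sigma_\varepsilon^{-1/2}\le ct\,\Sigma_\varepsilon^{-1}$, that is, $S\le ct$. Hence $\limsup\|S\|\le\inf_{t>\sigma}\Psi(t)$ almost surely.

\subsection{The lower bound}

We begin with the usual leave-one-out computation (see \cite{BZ08,LLC18}), at a fixed $z<0$. Set
\[
G=(z-S)^{-1},\qquad G_j=\Big(z-S+\frac{y_jy_j^\top}N\Big)^{-1},\qquad
t_N(z)=z\Big(1-\frac1N\Tr\Sigma G\Big).
\]
Both resolvents are negative definite, with norm at most $1/|z|$. Thus $t_N(z)\le z$ and $q_j:=1-y_j^\top G_jy_j/N\ge1$. The Sherman--Morrison formula gives
\[
G-G_j=\frac{G_jy_jy_j^\top G_j}{Nq_j},\qquad Gy_j=\frac{G_jy_j}{q_j}.
\]

Let $u$ be a deterministic unit vector. Concentration with rank one matrices gives $u^\top y_j\prec1$ and $u^\top G_jy_j\prec1$. So $u^\top(G-G_j)u\prec N^{-1}$, and \eqref{eq:ES} gives $u^\top(G-\E G)u\prec N^{-1/2}$. Averaging these bounds over an eigenbasis of $\Sigma$, and using concentration for $y_j^\top G_jy_j$, we find
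\[
t_N(z)=zq+O_\prec(N^{-1/2}),\qquad q_j=q+O_\prec(N^{-1/2}),\qquad\text{where }q=\E t_N(z)/z\ge1 .
\]
Now suppose $\Sigma u=\lambda u$. Taking expectations in
\[
z\,u^\top Gu-1=u^\top GSu=\frac1N\sum_j\frac{(u^\top G_jy_j)(y_j^\top u)}{q_j}
\]
yields $(z-\lambda/q)\,\E\,u^\top Gu=1+O_\prec(N^{-1/2})$. Since $|z-\lambda/q|\ge|z|$, it follows that
\begin{equation}\label{eq:key}
z\,u^\top Gu=\frac{t_N(z)}{t_N(z)-\lambda}+O_\prec(N^{-1/2}).
\end{equation}

The rest of the proof is deterministic. Fix an outcome for which the upper bound holds and for which, at every rational $z<0$, the error in \eqref{eq:key} tends to zero uniformly over a fixed eigenbasis of $\Sigma$. Almost every outcome qualifies. Let $\varphi_N(z)=z\,u^\top Gu$, where $u$ is a top eigenvector in this basis.

Take any $L$ and any subsequence along which $\|S\|\le L$. By Montel's theorem we may assume that $t_N\to t$ and $\varphi_N\to\varphi$ locally uniformly on $\mathbb C\setminus[0,L]$. The function $t$ is real on $(L,\infty)$, and $t(z)=z+O(1)$ at infinity. For rational $z<0$, \eqref{eq:key} gives
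\begin{equation}\label{eq:two}
\varphi(z)\big(t(z)-\sigma\big)=t(z),\qquad\Psi(t(z))=z .
\end{equation}
The second identity is obtained by multiplying \eqref{eq:key} by $\lambda/N$ and summing over the eigenbasis. By analyticity, the first identity holds on $\mathbb C\setminus[0,L]$ and the second holds near infinity.

If $\sigma>0$, the first identity forbids $t(z)=\sigma$. Hence $t>\sigma$ on $(L,\infty)$, and the second identity continues along this half-line. Every $z>L$ is then a value of $\Psi$ on $(\sigma,\infty)$, so
\[
L\ge\inf_{t>\sigma}\Psi(t).
\]
If $\sigma=0$, this is trivial because the infimum is zero. This proves (i).

\subsection{The bulk and its edge}

Consider a subsequence as above along which the e.e.d.\ of $S$ also converges, say to $\pi$. Subtract $1$ from \eqref{eq:key}, sum over the eigenbasis and divide by $N$. With \eqref{eq:two}, we obtain for rational $z<0$, and hence near infinity,
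\begin{equation}\label{eq:pi}
\omega\int\frac{x}{z-x}\,\dd\pi(x)=\omega\int\frac{x}{t(z)-x}\,\dd\nu(x)=\frac z{t(z)}-1 .
\end{equation}
Near infinity $t$ is the inverse of $\Psi$, so this is \eqref{eq:MP}. It determines the moments of $\pi$, which proves (ii).

For (iii) we argue as in \cite{SC95}. Let $L_0=\max\supp\pi$. Clearly $L_0\le\lim\|S\|$. The left side of \eqref{eq:MP} is analytic and positive on $(L_0,\infty)$, with negative derivative. So $t$ extends analytically along this half-line, with $t'>0$.

Suppose that $t(z_1)=\sigma$ for some $z_1>L_0$. Then $\Psi(t(z))=z$ for $z>z_1$, and the local inverse of $t$ continues $\Psi$ analytically to a disc around $\sigma$. But $\Psi(t)/t-1$ is the Stieltjes transform of $\omega x\,\dd\nu(x)$, so Stieltjes inversion contradicts $0<\sigma\in\supp\nu$. Therefore $t>\sigma$ on $(L_0,\infty)$, and $L_0\ge\inf_{t>\sigma}\Psi(t)$ as before. The proof of Proposition \ref{prop:cov} is complete. \qed

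\section{Behavior of a column of $Y$ when $W$ is fixed}\label{sec:column}

Let $x$ be a column of $X$, and let $y=f(Wx/\sqrt d)$ be the corresponding column of $Y$. Write $w_i$ for the rows of $W$ and $a_i=|w_i|^2/d-1$. Let $V$ be the $n_1\times(d+2)$ matrix with rows
\begin{equation}\label{eq:V}
v_i=\big(\sqrt{\theta_2}\,w_i,\ \sqrt{\theta_3d}\,a_i,\ \sqrt{\theta_3\kappa_x}\big).
\end{equation}
For any matrix $V$ of this size, set
\[
\Sigma_V=(\theta_1-\theta_2)I+\frac1dVV^\top .
\]

\begin{proposition}\label{prop:column}
For almost every sequence of matrices $W$, the matrix $\Sigma=\E[yy^\top\mid W]$ satisfies $\|\Sigma-\Sigma_V\|\to0$, and $y$ is concentrated conditionally on $W$.
\end{proposition}

\begin{proof}
Proposition \ref{prop:cov}, applied to the rows of $W$, gives $\|W\|^2=O(d)$ almost surely. For $i\ne k$ let $\rho_{ik}=\langle w_i,w_k\rangle/d$. By \eqref{eq:B}, both $a_i$ and $\rho_{ik}$ are $O_\prec(d^{-1/2})$.

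\medskip\noindent\emph{The entries of $\Sigma$.} We interpolate with a Gaussian vector and use a cumulant expansion, in the manner of \cite{LP09}. Fix $i\ne k$. Let $\zeta$ be an independent standard Gaussian vector in $\R^2$. For $0\le r\le1$ put
\[
U_r=\sqrt{\frac rd}\,\big(\langle w_i,x\rangle,\langle w_k,x\rangle\big)+\sqrt{1-r}\,\zeta,\qquad
e_r(F)=\E[F(U_r)\mid W].
\]
By \eqref{eq:B}, $|U_r|\prec1$. With $\cD_\ell=(W_{i\ell}\partial_1+W_{k\ell}\partial_2)/\sqrt d$, define the differential operators
\[
\cA=\frac12\Big(\sum_\ell\cD_\ell^2-\partial_1^2-\partial_2^2\Big)
=\frac{a_i}2\partial_1^2+\frac{a_k}2\partial_2^2+\rho_{ik}\partial_1\partial_2,
\qquad
\cB=\frac{\kappa_x-2}{24}\sum_\ell\cD_\ell^4 .
\]
Their coefficients are $O_\prec(d^{-1/2})$ and $O_\prec(d^{-1})$ respectively.

Let $F\in C^5(\R^2)$ have polynomially bounded derivatives. Gaussian integration by parts gives
\[
\frac{\dd}{\dd r}e_r(F)=\frac1{2\sqrt r}\sum_\ell\E\big[x_\ell\,(\cD_\ell F)(U_r)\mid W\big]-\frac12e_r\big((\partial_1^2+\partial_2^2)F\big).
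\]
The first four moments of $x_\ell$ are $0,1,0,\kappa_x+1$. Hence the identity
\[
\E[x_\ell H(x_\ell)]=\E H'(x_\ell)+\frac{\kappa_x-2}6\,\E H'''(x_\ell)
\]
is exact for cubic polynomials $H$. By Taylor's formula, it holds in general with an error at most $C\,\E\big[(1+|x_\ell|^5)\sup_{|u|\le|x_\ell|}|H^{(4)}(u)|\big]$. We apply it to $(\cD_\ell F)(U_r)$ as a function of $x_\ell$, where the error is $O_\prec(r^2d^{-5/2})$. Summing over $\ell$ and integrating gives
\begin{equation}\label{eq:flow}
e_r(F)=e_0(F)+\int_0^re_s\big((\cA+2s\cB)F\big)\,\dd s+O_\prec(d^{-3/2}).
\end{equation}

In particular $e_r(F)=e_0(F)+O_\prec(d^{-1/2})$. Taking $F=f^2\otimes1$ shows that $\Sigma_{ii}=\theta_1+O_\prec(d^{-1/2})$, and $(\Sigma_V)_{ii}$ satisfies the same estimate.

Next take $F=f\otimes f$. By \eqref{eq:f}, formula \eqref{eq:flow} also applies to the derivatives of $F$ of order at most four. This gives
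\[
e_s(\cB F)=e_0(\cB F)+O_\prec(d^{-3/2}),\qquad
e_s(\cA F)=e_0(\cA F)+s\,e_0(\cA^2F)+O_\prec(d^{-3/2}).
\]
Substituting back into \eqref{eq:flow},
\[
\Sigma_{ik}=e_1(F)=e_0\big((1+\cA+\tfrac12\cA^2+\cB)F\big)+O_\prec(d^{-3/2}).
\]
Let $c_p=\E f^{(p)}(\cN)$. Then $e_0(\partial_1^p\partial_2^qF)=c_pc_q$, with $c_0=0$, $c_1^2=\theta_2$ and $c_2^2=4\theta_3$. By \eqref{eq:B}, replacing the coefficients of $\cB$ by their means costs $O_\prec(d^{-3/2})$. After this replacement only $\partial_1^2\partial_2^2$ contributes to $e_0(\cB F)$, and it gives $\theta_3(\kappa_x-2)/d$. Altogether,
\begin{equation}\label{eq:entries}
\Sigma_{ik}=\underbrace{\theta_2\rho_{ik}+\theta_3a_ia_k+\frac{\theta_3\kappa_x}d}_{(\Sigma_V)_{ik}}
+\,2\theta_3\Big(\rho_{ik}^2-\frac1d\Big)+\frac{c_1c_3}2(a_i+a_k)\rho_{ik}+O_\prec(d^{-3/2}).
\end{equation}

\noindent\emph{The error in operator norm.} Regard the last three terms of \eqref{eq:entries} as matrices with zero diagonal. The last has Frobenius norm $O_\prec(d^{-1/2})$. The one before it has norm at most $C\max_i|a_i|\,\|W\|^2/d$, which tends to zero.

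For $B_{ik}=(\rho_{ik}^2-1/d)\mathbf 1_{i\ne k}$ we estimate $B^2$, in the spirit of \cite{EK10}. If $i,j,k$ are distinct, averaging over $w_j$ gives
\[
\E[B_{ij}B_{jk}\mid w_i,w_k]=\frac1{d^2}\Big(a_ia_k+2\rho_{ik}^2+\frac{\kappa_w-2}{d^2}\sum_\ell W_{i\ell}^2W_{k\ell}^2\Big)\prec d^{-3}.
\]
The products $B_{ij}B_{jk}$ are $O_\prec(d^{-2})$, and they are independent over $j$ given $w_i,w_k$. By \eqref{eq:B}, $(B^2)_{ik}\prec d^{-3/2}$ for $i\ne k$. Also $(B^2)_{ii}\prec d^{-1}$. Hence $\|B\|^2\le\|B^2\|_F\prec d^{-1/2}$. This proves $\|\Sigma-\Sigma_V\|\to0$ almost surely. Since $\sum_ia_i^2=n_1\kappa_w/d+O_\prec(d^{-1/2})$ by \eqref{eq:B}, it also shows that $\|\Sigma\|=O(1)$ almost surely.

\medskip\noindent\emph{Concentration.} Freeze a sequence $W$ with $\|W\|^2=O(d)$, $\|\Sigma\|=O(1)$ and $\max_{i,\ell}|W_{i\ell}|=O(d^\varepsilon)$ for every $\varepsilon>0$. Almost every sequence has these properties. The coordinates of $Wx/\sqrt d$ are $O_\prec(1)$ by \eqref{eq:B}. If $x'$ is the independent copy of $x$ used for resampling, Taylor's formula gives
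\[
\nabla y=\diag\big(f'(Wx/\sqrt d)\big)\,\frac W{\sqrt d}\,\diag(x-x')+R,\qquad R_{i\ell}\prec\frac1d .
\]
Each of the three factors has norm $O_\prec(1)$, and $\|R\|_F\prec1$. Lemma \ref{lem:conc} applies.
\end{proof}

\section{Proof of the main results}\label{sec:main}

\subsection{Computing the limit}

The following lemma serves both the nonlinear and the linear model.

\begin{lemma}\label{lem:limit}
Let $V$ be any $n_1\times(d+2)$ matrix with i.i.d.\ concentrated rows whose second moment matrix is $\diag(\theta_2I_d,\tau_1,\tau_2)$, for constants $\tau_1,\tau_2\ge0$. Put $\tau=\max(\tau_1,\tau_2)$. Almost surely, the e.e.d.\ and the norm of $\Sigma_V$ converge to deterministic limits $\nu$ and $\sigma$, and $\nu$ does not depend on $\tau_1,\tau_2$. The function $\Psi$ associated with $\nu$ and $\omega=\gamma$ satisfies
\[
\inf_{t>\sigma}\Psi(t)=\Lambda\big(\max(s_*,\tau)\big).
\]
If $\tau=0$, then $\sigma=\max\supp\nu>0$.
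\end{lemma}

\begin{proof}
Let
\[
T(s)=\theta_1-\theta_2+\frac s\psi+\frac{s\theta_2}{s-\theta_2}=\frac s\psi\big(1+\psi h(s)\big),\qquad s_0=\theta_2(1+\sqrt\psi).
\]
The function $T$ decreases on $(\theta_2,s_0]$ and increases on $[s_0,\infty)$. When $\theta_2=0$, it is $\theta_1+s/\psi$ on $[0,\infty)$.

Apply Proposition \ref{prop:cov} to $V^\top V/n_1$. The ratio is $\psi$ and the population measure is $\delta_{\theta_2}$, so the associated function is $s\mapsto\psi(T(s)-\theta_1+\theta_2)$. Part (i) gives
\[
\sigma=\inf_{s>\max(\theta_2,\tau)}T(s)=T(s_1),\qquad s_1=\max(s_0,\tau).
\]
The matrices $V^\top V$ and $VV^\top$ have the same nonzero eigenvalues. So part (ii) gives the existence of $\nu$ and its independence of $\tau_1,\tau_2$. Part (iii) gives the last assertion if $\theta_2>0$. If $\theta_2=\tau=0$, then $V=0$ and that assertion is clear.

The left side of \eqref{eq:MP} is here the limit of $\frac1{n_1}\Tr(z-VV^\top/n_1)^{-1}$. So \eqref{eq:MP} reads
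\[
\int\frac{\dd\nu(x)}{T(s)-x}=\frac\psi s .
\]
This holds for large $s$, and by analyticity for all $s>s_1$. For such $s$,
\[
\Psi(T(s))=T(s)\Big(1+\gamma\Big(\frac{\psi T(s)}s-1\Big)\Big)=T(s)\big(1+\phi h(s)\big)=\Lambda(s).
\]
Thus $\inf_{t>\sigma}\Psi(t)=\inf_{s>s_1}\Lambda(s)=\Lambda(\max(s_*,s_1))$. Finally $s_*\ge s_0$, because $T$ and $h$ are both positive and decreasing on $(\theta_2,s_0]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{The nonlinear model.} The rows \eqref{eq:V} are i.i.d. We have $\E w_i=0$, $\E a_i=0$ and $d\,\E a_i^2=\kappa_w$. Also $\E[a_iW_{i\ell}]=\E W_{11}^3/d=0$. Their second moment matrix is therefore
\begin{equation}\label{eq:pop}
\diag(\theta_2I_d,\ \theta_3\kappa_w,\ \theta_3\kappa_x).
\end{equation}
The matrix $\nabla v_i$ consists of a diagonal block with entries $O_\prec(1)$, one row with entries $O_\prec(d^{-1/2})$, and one zero row. By Lemma \ref{lem:conc} the $v_i$ are concentrated, so Lemma \ref{lem:limit} applies with $\tau=\theta_3\kappa$.

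Given $W$, the columns of $Y$ are i.i.d. By Proposition \ref{prop:column}, for almost every sequence $W$ they satisfy the hypotheses of Proposition \ref{prop:cov}, with $\omega=\gamma$ and with the $\nu$ and $\sigma$ of Lemma \ref{lem:limit}. By Fubini's theorem, almost surely
\[
\lambda_1\longrightarrow\Lambda\big(\max(s_*,\theta_3\kappa)\big),
\]
and the e.e.d.\ of $M$ converges to the measure $\mu$ determined by $\nu$ and $\gamma$ through \eqref{eq:MP}.

\medskip\noindent\emph{The linear model.} Take standard Gaussian vectors $g_1,g_2\in\R^{n_1}$ and $g_1',g_2'\in\R^m$, independent of each other and of $Y_0$. Put
\[
P=\frac1{\sqrt d}\big(\sqrt{\tau_1}\,g_1g_1'^{\top}+\sqrt{\tau_2}\,g_2g_2'^{\top}\big),\qquad
\tilde V=\big(\sqrt{\theta_2}\,\tilde W,\ \sqrt{\tau_1}\,g_1,\ \sqrt{\tau_2}\,g_2\big).
\]
Lemma \ref{lem:limit} applies to $\tilde V$. Given $\tilde V$, the columns of $Y_0+P$ are i.i.d.\ centered Gaussian vectors with covariance $\Sigma_{\tilde V}$. This covariance is almost surely bounded, so they are concentrated. Proposition \ref{prop:cov} gives
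\begin{equation}\label{eq:lin}
\frac1m\|Y_0+P\|^2\longrightarrow\Lambda\big(\max(s_*,\tau_1,\tau_2)\big).
\end{equation}
The limiting e.e.d.\ is again $\mu$. Taking $\tau_1=\tau_2=0$ and using part (iii) shows that $\mathbf u_+=\Lambda(s_*)$.

Now let $(\tau_1,\tau_2)=(\theta_3\kappa_w,\theta_3\kappa_x)$, as in \eqref{eq:pop}. The matrices $J_2/\sqrt m$ and $P/\sqrt m$ have rank at most two. For both, the two leading singular values converge, up to order, to $\sqrt{\tau_1/\psi}$ and $\sqrt{\tau_2/\psi}$; for $P$ this is the law of large numbers. Aligning singular vectors gives orthogonal matrices $O,O'$, depending only on $P$, with $\|OJ_2O'-P\|=o(\sqrt m)$ in probability. The law of $Y_0$ is invariant under orthogonal multiplication on either side. Hence $\|Y_0+J_2\|$ has the same law as $\|Y_0+OJ_2O'\|$, and \eqref{eq:lin} gives the limit for $M_{\mathrm{Lin}}$. \qed

\subsection{Proofs of Theorems \ref{thm:edge} and \ref{thm:MP}}

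If $\theta_3=0$, the limit in Theorem \ref{thm:main} is $\Lambda(s_*)=\mathbf u_+$. This is Theorem \ref{thm:edge}.

If $\theta_2=0$, then $Y_0=\sqrt{\theta_1}\tilde Z$. The preceding argument, with $(\tau_1,\tau_2)=(\theta_3\kappa,0)$, shows that the rank one perturbation $\sqrt{\theta_3\kappa/d}\,J$ leads to the same limit as $J_2$. Here $h(s)=\theta_1/s$, so
\[
\Lambda(\psi a)=\frac{(\theta_1+a)(\gamma\theta_1+a)}a,\qquad a>0 .
\]
The minimum is attained at $a=\sqrt\gamma\,\theta_1$ and equals $\theta_1(1+\sqrt\gamma)^2$. Theorem \ref{thm:MP} follows. \qed

\begin{thebibliography}{CWKM26}
\small

\bibitem[BZ08]{BZ08} Z. Bai and W. Zhou, \emph{Large sample covariance matrices without independence structures in columns}, Statist. Sinica 18 (2008).

\bibitem[BSS12]{BSS12} J. Batson, D. A. Spielman and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput. 41 (2012).

\bibitem[BP21]{BP21} L. Benigni and S. P\'ech\'e, \emph{Eigenvalue distribution of some nonlinear models of random matrices}, Electron. J. Probab. 26 (2021).

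\bibitem[BP22]{BP22} L. Benigni and S. P\'ech\'e, \emph{Largest eigenvalues of the conjugate kernel of single-layered neural networks}, arXiv:2201.04753.

\bibitem[BBLM05]{BBLM05} S. Boucheron, O. Bousquet, G. Lugosi and P. Massart, \emph{Moment inequalities for functions of independent random variables}, Ann. Probab. 33 (2005).

\bibitem[Bur73]{Bu73} D. L. Burkholder, \emph{Distribution function inequalities for martingales}, Ann. Probab. 1 (1973).

\bibitem[CT18]{CT18} D. Chafa\"i and K. Tikhomirov, \emph{On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence}, Probab. Theory Related Fields 170 (2018).

\bibitem[CWKM26]{CWKM26} C. Cranston, Z. Wang, T. Kemp and M. W. Mahoney, \emph{Eigen-spike emergence and quadratic equivalents for conjugate kernels on nonlinearly separable data}, arXiv:2605.29669.

\bibitem[EK10]{EK10} N. El Karoui, \emph{The spectrum of kernel random matrices}, Ann. Statist. 38 (2010).

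\bibitem[FMPW26]{FMPW26} Z. Fan, R. Ma, E. Paquette and Z. Wang, \emph{Anisotropic local law for non-separable sample covariance matrices}, arXiv:2602.17960.

\bibitem[FM19]{FM19} Z. Fan and A. Montanari, \emph{The spectral norm of random inner-product kernel matrices}, Probab. Theory Related Fields 173 (2019).

\bibitem[FW20]{FW20} Z. Fan and Z. Wang, \emph{Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks}, NeurIPS 2020.

\bibitem[LLC18]{LLC18} C. Louart, Z. Liao and R. Couillet, \emph{A random matrix approach to neural networks}, Ann. Appl. Probab. 28 (2018).

\bibitem[LP09]{LP09} A. Lytova and L. Pastur, \emph{Central limit theorem for linear eigenvalue statistics of random matrices with independent entries}, Ann. Probab. 37 (2009).

\bibitem[MM26]{MM26} R. Ma and T. Misiakiewicz, \emph{The anisotropic local law for sample covariance matrices under quadratic-form concentration}, arXiv:2609.09440.

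\bibitem[P\'ec19]{Pe19} S. P\'ech\'e, \emph{A note on the Pennington--Worah distribution}, Electron. Commun. Probab. 24 (2019).

\bibitem[PW17]{PW17} J. Pennington and P. Worah, \emph{Nonlinear random matrix theory for deep learning}, NeurIPS 2017.

\bibitem[SC95]{SC95} J. W. Silverstein and S.-I. Choi, \emph{Analysis of the limiting spectral distribution of large dimensional random matrices}, J. Multivariate Anal. 54 (1995).

\bibitem[SV13]{SV13} N. Srivastava and R. Vershynin, \emph{Covariance estimation for distributions with $2+\varepsilon$ moments}, Ann. Probab. 41 (2013).

\bibitem[WWF24]{WWF24} Z. Wang, D. Wu and Z. Fan, \emph{Nonlinear spiked covariance matrices and signal propagation in deep neural networks}, arXiv:2402.10127.

\end{thebibliography}
\end{document}
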